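# Greedy Checkpoint Reuse over $d$ Domains Has Worst-Case Cost Ratio $\Theta(\log^2 d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture Training Reuse (MTR) trains $m$ equal-budget data mixtures over $d$ source domains along a tree of shared checkpoints. Its greedy planner is known to attain half of the optimal savings, but this guarantee allows the training cost to be about $m/2$ times the optimum. We determine how far the guarantee can be improved in terms of $d$. For the arbitrary-order problem MTR-a, we use Reed–Solomon codes to construct swarms of $2^{d^{\Theta(1)}}$ targets that can be trained for the price of seven runs, while exact greedy agglomeration pays for $\Omega(\log^2 d)$ runs under every tie-breaking rule. We also prove that it always pays at most $O(\log^2 d)$ times the optimum, however many targets there are. For every fixed total-variation cap in $(0,1]$, the same tight order holds for the greedy planner of the random-order problem MTR-r.

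## 1 Introduction

Regression-based mixture search trains a proxy model for each of many candidate data mixtures. Anonymous (2027), referred to below as the MTR paper, proposes to share checkpoints among these runs. Its planner repeatedly merges the two groups of targets with the largest common checkpoint. The paper proves that this rule attains half of the optimal savings and that the factor $1/2$ is tight.

The objective of MTR, however, is the training cost. For this objective the guarantee reads $\mathrm{cost}(T_{\mathrm g})\le (m+\mathrm{OPT})/2$. It never certifies savings above $50\%$, although the MTR paper measures savings of $84.6\%$ with $m=2000$ targets over $d=8$ domains. This raises the question we study: when the number of targets is unrestricted, how far from the optimal cost can greedy be on $d$ domains?

In the arbitrary-order setting, the answer is $\Theta(\log^2 d)$. The lower bound (Theorem 2) consists of $\Omega(\log d)$ stages, each built from a Reed–Solomon code. Each stage leads greedy through $\Omega(\log d)$ rounds of merges, and each round costs a constant fraction of the entire optimal plan. The upper bound (Theorem 1) shows that no instance is worse by more than a constant factor. In particular, greedy is a constant-factor approximation for every fixed number of domains.

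In the random-order setting, the MTR paper evaluates its planner empirically. We prove a cost ratio of $O(\log^2 d+1/\tau_f)$ under a cap $\tau_f\in(0,1]$, and show that the $\Omega(\log^2 d)$ lower bound persists whenever $\tau_f\ge 1/d$ (Theorem 3).

These results are asymptotic: the constants are large, and the lower-bound instances have $2^{d^{\Theta(1)}}$ targets. They concern equal budgets and the greedy planners that search all pairs. The lower bound does not restrict other algorithms.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 studies the structure of greedy trees, Section 5 gives the two bounds for MTR-a, and Section 6 treats MTR-r. Section 7 concludes, and Appendix A contains the proofs.

## 2 Related Work

MTR-a is the rectilinear Steiner arborescence problem with all terminals on a simplex. Rao et al. (1992) introduced the same merge rule in the plane, where it is a $2$-approximation. Das et al. (2012) obtain an $O(\log m)$-approximation in fixed dimension with a different, tour-based algorithm, and Mahapatra et al. (2021) study the problem on the hypercube. He (2026) proves the tight $1/2$ savings guarantee for the same rule in prefix caching and points out that it does not transfer to the cost. We know of no published cost ratio for this rule that is independent of $m$ in general dimension. Analyses of complete linkage (Ackermann et al., 2010; Dasgupta & Laber, 2024) concern a different objective, the largest diameter at one level of the hierarchy.

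Our proofs borrow several standard tools. Counting merges by threshold follows the MTR paper and He (2026). Lemma 2 uses the Dilworth truncation and uncrossing (Schrijver, 2003) to obtain a discrete form of Frostman's lemma. The upper bound also uses Vitali's covering argument (see Mattila, 1995, for both), randomly shifted grids (Arora, 1998), and entropy increments across scales in the spirit of Hochman & Shmerkin (2012). The lower bound uses the indicator encoding of Reed–Solomon codewords due to Kautz & Singleton (1964). Its negative coordinates behave like the leave-one-out family of He (2026).

## 3 Problem formulation

An instance consists of targets $p^{(1)},\dots,p^{(m)}\in\Delta^{d-1}$, with $d\ge2$. A plan is a tree of checkpoints that starts at $0$, increases coordinatewise, and reaches every target. Its cost is its total $\ell_1$ length, and $\mathrm{OPT}$ is the minimum cost.

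For nonempty $S\subseteq[m]$, let $q(S)$ be the coordinatewise minimum of its targets. Define the *height* of $S$ by
$$f(S)=1-\|q(S)\|_1 .$$
By Lemmas 1 and 6 of the MTR paper, some optimal plan is a binary hierarchy on $[m]$ in which each set $S$ has checkpoint $q(S)$. Such a plan costs $1+\sum_S f(S)$, summed over the sets of the hierarchy.

**Arbitrary-order setting.** Greedy agglomeration starts from the singletons and repeatedly merges two current sets $A,B$ minimizing $f(A\cup B)$. Its plan is $T_{\mathrm g}$. We reserve the word *block* for the sets of this hierarchy.

**Problem 1** (Cost ratio of greedy agglomeration)**.** *For given $d$, determine the supremum of $\mathrm{cost}(T_{\mathrm g})/\mathrm{OPT}$ over all instances and tie-breaking rules.*

**Random-order setting.** The Forward-TV score of target $j$ is $F_j=\sum_\Delta\frac12\big\|\Delta-\|\Delta\|_1p^{(j)}\big\|_1$, summed over the edge increments $\Delta$ on its path. A plan is feasible if $F_j\le\tau_f$ for all $j$. The minimum feasible cost is $\mathrm{OPT}_{\mathrm r}\ge\mathrm{OPT}$.

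## 4 Greedy heights nearly double

We first view greedy as a process in which a merge of height $t$ happens at time $t$. We then show that the total deviation from doubling the height at every merge is $O(\mathrm{OPT})$.

### 4.1 Height reformulation

Let $\rho(x,y)=f(\{x,y\})$. This is the total variation distance between the two targets, and it is at least their $\ell_\infty$ distance.

**Lemma 1** (Properties of the height)**.** *The function $f$ is monotone and vanishes on singletons. For nonempty $X,Y$:*

*(a) If $X\cap Y\neq\varnothing$, then $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$.*

*(b) If every target of $Y$ is within $\ell_\infty$ distance $r$ of a target of $X$, then $f(X\cup Y)\le f(X)+dr$.*

For a block $A$, let $e(A)$ be the height of its parent, with $e([m])=1$. Call $A$ *alive* at time $t$ if $f(A)\le t<e(A)$. For $0\le t<1$, the alive blocks partition $[m]$. Greedy merge heights are nondecreasing (Lemma 4 of the MTR paper), so
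$$f(A\cup B)>t\quad\text{for distinct blocks }A,B\text{ alive at }t. \tag{1}$$

Let $n(t)$ be the number of alive blocks and $W(t)$ the sum of their heights. Fix an optimal hierarchy, let $\mathcal P(t)$ be the partition into its maximal sets of height at most $t$, and put $n^\star(t)=|\mathcal P(t)|$. Counting merges above each threshold gives
$$\mathrm{cost}(T_{\mathrm g})=\int_0^1n(t)\,dt,\qquad \mathrm{OPT}=\int_0^1n^\star(t)\,dt. \tag{2}$$

### 4.2 Total surplus

The *surplus* of a block is $\sigma(A)=(e(A)-2f(A))^+$, and $G=\sum_A\sigma(A)$. Summing over the blocks contained in $A$ gives the telescoping identity $\sum_{B\subseteq A}(e(B)-2f(B))=e(A)$. Applying it to $[m]$ and to the blocks alive at $t$ yields
$$\sum_B|e(B)-2f(B)|\le2G,\qquad t\,n(t)\le G. \tag{3}$$

Let $\Sigma_s(A)$ be the total surplus of the blocks $B\subsetneq A$ with $e(B)>s$. When it is small, the height of $A$ can be spread evenly over its targets.

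**Lemma 2** (Spreading the height)**.** *For every block $A$ and $s>0$, there is a measure $\mu_A$ on $A$ with $\mu_A(A)\ge f(A)-\Sigma_s(A)/2$ and $\mu_A(X)\le f(X)+s$ for all nonempty $X\subseteq A$.*

**Lemma 3** (Total surplus)**.** $G\le2^{19}\,\mathrm{OPT}$.

## 5 Training cost of greedy agglomeration for MTR-a

### 5.1 $O(\log^2 d)$-approximation guarantee on training cost

**Theorem 1.** *For every MTR-a instance and every tie-breaking rule, $\mathrm{cost}(T_{\mathrm g})\le O(\log^2d)\cdot\mathrm{OPT}$, with an absolute implied constant.*

If heights double while the number of blocks halves, then every doubling of time costs the same amount. We show that, where greedy is far from optimal, this cannot continue for more than $O(\log^2d)$ doublings.

The reason is that greedy keeps two such blocks apart only if they have little overlap. Blocks passing through the same place must therefore leave it in different directions. Let $K$ be the number of large blocks meeting a typical grid cell. Each time the grid becomes coarser by a factor $\mathrm{poly}(d)$, the number $K$ grows by a constant factor. Once $K$ exceeds $\mathrm{poly}(d)$, it grows by a constant power. Since $K$ cannot exceed $2^{\mathrm{poly}(d)}$, there are only $O(\log d)$ such steps. The next lemma is the precise statement.

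**Lemma 4** (Doubling cannot persist)**.** *There are absolute constants $C,d_0$ with the following property. Let $d=2^\ell\ge d_0$ with $\ell$ an integer, let $R=d^{720\ell+1}$, and let $0<s<1/R$. Then*
$$W(Rs)\le C\big(\ell^2s\,n^\star(s)+\mathcal I(s)\big),\qquad\text{where }\ \mathcal I(s)=\sum_{B:\ s<e(B)\le Rs}|e(B)-2f(B)| .$$

Integrating over $s$ and applying Lemma 3 gives Theorem 1.

### 5.2 Tightness of the approximation factor $\log^2 d$

**Theorem 2.** *Let $d\ge2^{42}$ and $a=\lfloor(\log_2d)/42\rfloor$. There is an MTR-a instance with $d$ domains and $2^{d^{\Theta(1)}}$ targets such that $\mathrm{OPT}\le7$, while*
$$\mathrm{cost}(T_{\mathrm g})\ge\tfrac34a^2$$
*under every tie-breaking rule. The instance also satisfies $f([m])\le1/(2d)$.*

Each stage makes one copy of the current instance for every Reed–Solomon codeword and assigns each current block its own direction in the code. Greedy then merges copies of a block along that direction for $\Omega(\log d)$ rounds. The cheap plan merges each copy internally first.

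A stage raises the number of blocks to a constant power. A code supplies exponentially many directions using polynomially many coordinates, so $\Omega(\log d)$ stages fit into $d$ domains.

## 6 MTR-r with a Forward-TV cap

Algorithm 1 of the MTR paper scales the common checkpoint of each pair by $\alpha=1,0.95,\dots,0.10$ and executes the feasible merge with the largest shared mass. Let $T_{\mathrm r}$ be its plan. The cap cannot bind at heights up to $\tau_f/2$, so until then this planner agrees with greedy agglomeration.

**Theorem 3.** *For $0<\tau_f\le1$, we have $\mathrm{cost}(T_{\mathrm r})\le O(\log^2d+1/\tau_f)\cdot\mathrm{OPT}$. If also $\tau_f\ge1/d$, the instance of Theorem 2 has $\mathrm{OPT}_{\mathrm r}\le7$ and $\mathrm{cost}(T_{\mathrm r})\ge\frac34a^2$. Hence, for each fixed $\tau_f\in(0,1]$, the worst-case ratio $\mathrm{cost}(T_{\mathrm r})/\mathrm{OPT}_{\mathrm r}$ is $\Theta(\log^2d)$.*

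## 7 Conclusion

For equal-budget mixtures, the cost guarantee of greedy checkpoint reuse improves to $O(\log^2d)$ times the optimum, and no function of $d$ of smaller order is valid. The same holds under every fixed Forward-TV cap in $(0,1]$. Our analysis does not cover unequal budgets or the approximate-nearest-neighbor implementation.

## References

M. R. Ackermann, J. Blömer, D. Kuntze, and C. Sohler. Analysis of agglomerative clustering. arXiv:1012.3697, 2010.

Anonymous. Provable checkpoint reuse for RegMix proxy swarms. Under review at ICLR, 2027.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

A. Das, K. Fleszar, S. Kobourov, J. Spoerhase, S. Veeramoni, and A. Wolff. Polylogarithmic approximation for generalized minimum Manhattan networks. arXiv:1203.6481, 2012.

S. Dasgupta and E. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering. arXiv:2405.00937, 2024.

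R. He. Prefix sharing is a sorting problem. arXiv:2609.13692, 2026.

M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175(3), 2012.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

S. Mahapatra, M. Narayanan, and N. S. Narayanaswamy. Parameterized algorithms for the Steiner arborescence problem on a hypercube. arXiv:2110.02830, 2021.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

S. K. Rao, P. Sadayappan, F. K. Hwang, and P. W. Shor. The rectilinear Steiner arborescence problem. *Algorithmica*, 7, 1992.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

# A Proofs

### Proof of Lemma 1

The first assertion is immediate. In each coordinate, the minimum over $X\cup Y$ is the smaller of the minima over $X$ and $Y$, and the minimum over $X\cap Y$ is at least the larger. Summing gives (a). In (b), adding $Y$ lowers each of the $d$ minima by at most $r$. □

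### Proof of Lemma 2

Put $F=f+s$. Let $H(A)$ be the minimum of $\sum_iF(X_i)$ over partitions $(X_i)$ of $A$. We claim that every merge $S=A\cup B$ satisfies
$$H(A)+H(B)-H(S)\le\big(F(A)+F(B)-F(S)\big)^+. \tag{4}$$

Take an optimal partition of $S$, and let $X_1,\dots,X_k$ be the parts meeting both $A$ and $B$. If $k=0$, the left side is at most zero. Otherwise let $X=\bigcup_iX_i$. Partition $A$ into its own parts and the sets $X_i\cap A$. Partition $B$ into its own parts and the single set $X\cap B$. This bounds the left side of (4) by
$$F(X\cap B)-\sum_i\big(F(X_i)-F(X_i\cap A)\big).$$
Adding the $X_i$ to $A$ one at a time and using Lemma 1(a), the sum is at least $F(A\cup X)-F(A)$. Lemma 1(a) also gives $F(S)+F(X\cap B)\le F(A\cup X)+F(B)$. These two inequalities prove (4).

By (4), the value of $F-H$ at $S$ exceeds the sum of its values at $A$ and $B$ by at most $(f(S)-f(A)-f(B)-s)^+$. This term vanishes when $f(S)\le s$, and it never exceeds $(\sigma(A)+\sigma(B))/2$. Since $F=H$ on singletons, induction gives $H(A)\ge F(A)-\Sigma_s(A)/2$ for every block.

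Now choose a measure $\mu_A$ of maximum mass subject to $\mu_A(X)\le F(X)$ for all nonempty $X\subseteq A$. Every target of $A$ lies in a set whose constraint is tight. By Lemma 1(a), intersecting tight sets have a tight union. The maximal tight sets therefore partition $A$, so $\mu_A(A)\ge H(A)$. □

### Proof of Lemma 3

**A packing inequality.** A *node* of scale $s$ is a pair $v=(X,s)$ with $X\in\mathcal P(s)$. Its children are the nodes $(X',s/2)$ with $X'\subseteq X$. Define $\gamma_0(v)=s$ and, for $r\ge1$,
$$\gamma_r(v)=\min\Big\{s,\sum_{v'}\gamma_{r-1}(v')\Big\},\qquad \lambda_r(v)=\Big(\sum_{v'}\gamma_{r-1}(v')-s\Big)^+,$$
where $v'$ ranges over the children. Thus $\gamma_r(v)$ is the least total scale of a cover of $X$ by nodes at most $r$ generations below $v$. Both $\gamma_r$ and $\lambda_r$ are nonincreasing in $r$.

Let $\Gamma_r(s)$ and $\Lambda_r(s)$ be their sums over the nodes of scale $s$, and write $\langle\phi\rangle=\int_0^1\phi(s)\,ds/s$. Since $\Lambda_r(s)=\Gamma_{r-1}(s/2)-\Gamma_r(s)$, we have $\langle\Lambda_r\rangle\le\langle\Gamma_{r-1}\rangle-\langle\Gamma_r\rangle$. Also $\langle\Gamma_0\rangle=\mathrm{OPT}$. Telescoping and monotonicity give $\langle\Lambda_r\rangle\le\mathrm{OPT}/r$.

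Fix $t\in(0,1)$. Say that a node $v$ of scale $2^{-h}t$ has *depth* $h$ and *value* $\gamma_{(h+1)^2}(v)$. The values of its children sum to at most its own value plus $\lambda_{(h+1)^2}(v)$. Hence any family of such nodes with pairwise disjoint sets has total value at most
$$Z(t)=\Gamma_0(t)+\sum_{h\ge0}\Lambda_{(h+1)^2}(2^{-h}t),\qquad\text{and}\qquad\langle Z\rangle\le3\,\mathrm{OPT}. \tag{5}$$

**Overdue blocks.** A block $A$ with positive surplus has *type* $k\ge0$ if $2^{-k-1}e(A)<\sigma(A)\le2^{-k}e(A)$. It is *overdue* at $t$ if $e(A)-\sigma(A)/2\le t<e(A)$. This period has length $\sigma(A)/2$, and during it $t\ge2f(A)+\sigma(A)/2$ and $t\ge e(A)/2$.

Suppose a set $X$ meets two blocks $A,B$ that are overdue at $t$, where $A$ has type $k$. By (1) and Lemma 1(a),
$$t<f(A)+f(B)+f(X)\le t-\sigma(A)/4+f(X),$$
so $f(X)>2^{-k-3}t$. Assign to $A$ all nodes of depth $k+3$ that meet it. These meet no other overdue block. Node sets are nested or disjoint, so all the assigned nodes are pairwise disjoint.

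We now bound the surplus of three kinds of blocks. For a block of type $k$, put $s_A=2^{-(k+5)^2}e(A)$.

*Type $k<14$.* At most $n^\star(2^{-16}t)$ such blocks are overdue at $t$. Integrating over $t$, their total surplus is at most $2^{17}\mathrm{OPT}$.

*Type $k\ge14$ with $\Sigma_{s_A}(A)\le e(A)/4$.* Here $f(A)\ge e(A)/4$, so Lemma 2 with $s=s_A$ gives a measure of mass at least $e(A)/8$. The covers that define the values of the nodes assigned to $A$ use scales at least $2^{-k-3-(k+4)^2}t\ge s_A$. Each node in these covers thus has mass at most twice its scale. The nodes assigned to $A$ therefore have total value at least $e(A)/16\ge t/16$. By (5), at most $16Z(t)/t$ such blocks are overdue at $t$, and their total surplus is at most $96\,\mathrm{OPT}$.

*Type $k\ge14$ with $\Sigma_{s_A}(A)>e(A)/4$.* Here $\sigma(A)\le2^{2-k}\Sigma_{s_A}(A)$. Along a chain of ancestors, $e$ more than doubles at each block with positive surplus. So a given block is counted in $\Sigma_{s_A}(A)$ for at most $(k+5)^2$ ancestors $A$ of type $k$. The total surplus of this kind is at most $G\sum_{k\ge14}2^{2-k}(k+5)^2\le G/2$.

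Altogether, $G\le2(2^{17}+96)\,\mathrm{OPT}\le2^{19}\,\mathrm{OPT}$. □

### Proof of Lemma 4

Set
$$N=80\ell,\qquad \nu=10^{12}\ell,\qquad \delta=\frac1{1800\nu},\qquad \kappa=\frac{4\nu}{\delta}.$$
Then $N\delta$ and $\kappa/\ell^2$ are absolute constants. Suppose that $\ell^2s\,n^\star(s)+\mathcal I(s)\le\eta W(Rs)$, where $\eta\le1$ is a sufficiently small absolute constant. We derive a contradiction for all sufficiently large $d$, which proves the lemma with $C=1/\eta$.

**Step 1: a measure on the targets.** Call the blocks alive at $Rs$ *top blocks*. Let $A(x)$ be the top block containing $x$, and $B_t(x)$ the block containing $x$ that is alive at $t$. Let $\mu$ be the sum, over the top blocks, of the measures from Lemma 2. Its mass is $M\ge W(Rs)-\mathcal I(s)/2\ge W(Rs)/2$, and
$$\mu(X)\le f(X)+s\quad\text{for every nonempty }X\text{ inside one top block}. \tag{6}$$

Splitting a block into its children $B,B'$ raises the total height by at most half of $|e(B)-2f(B)|+|e(B')-2f(B')|$. Hence any disjoint blocks, each alive at some time in $[s,Rs]$, satisfy
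$$\sum f(B)\le W(Rs)+\mathcal I(s)/2\le3M. \tag{7}$$

A *point* is a target of positive mass. Expectations refer to $\mu/M$, and $\mathrm{Ball}(x,r)$ is the set of targets within $\rho$-distance $r$ of $x$.

**Step 2: grids and a potential.** For $0\le i\le N$, let $t_i=d^{9i+1}s$, so that $t_N=Rs$. Take nested cubical grids of side $d^2t_i$ with a common uniformly random shift. Let $D_i(x)$ be the set of targets in the cell of grid $i$ that contains $x$.

Call $x$ *padded* if $\mathrm{Ball}(x,t_i)\subseteq D_i(x)$ for all $i$. This fails with probability at most $2(N+1)/d$. Fix a shift for which the unpadded points have mass at most $M/100$.

For a point $x$, define
$$K_i(x)=\frac{\mu(D_i(x))}{\mu(D_i(x)\cap A(x))}\ge1 .$$
Summing over cells $E$ of grid $i+1$ with positive mass, cells $D\subseteq E$ of grid $i$, and top blocks $A$,
$$\mathbb E\frac{K_i}{K_{i+1}}\le\frac1M\sum_{E,D,A}\frac{\mu(D)\,\mu(E\cap A)}{\mu(E)}=1. \tag{8}$$

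For $K\ge1$ and $v=\log_2K$, put
$$\psi(K)=\begin{cases}v,&v\le30\ell,\\[2pt] 30\ell+10\log_{4/3}\dfrac{\min\{v,d^2\}}{30\ell},&v>30\ell.\end{cases}$$
This function takes values in $[0,80\ell]$, and it is nondecreasing and $1$-Lipschitz in $v$. Call $x$ *stalled* at step $i$ if $\psi(K_{i+1}(x))-\psi(K_i(x))<10$. Since $(\log_2y)^+\le y$, inequality (8) gives
$$\mathbb E\,\psi(K_{i+1})-\mathbb E\,\psi(K_i)\ge10\Pr[\text{not stalled at step }i]-1 .$$

Let $\mathcal I_i$ be the part of $\mathcal I(s)$ that comes from blocks with $e(B)\in(t_i,t_{i+1}]$. At least $N/2$ steps have $\mathcal I_i\le2\mathcal I(s)/N$. If the stalled mass were at most $M/2$ in all these steps, then $\mathbb E\,\psi$ would rise by at least $3N/2>80\ell$ in total, which is impossible. So fix a step $i$ with $\mathcal I_i\le2\mathcal I(s)/N$ and stalled mass greater than $M/2$.

Write $u=t_i$, $K=K_i$, $K'=K_{i+1}$, and $\mathcal T=\{u,2u,4u,\dots,d^8u\}$. From now on, *cell* means a cell of grid $i$.

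**Step 3: discarding atypical points.** Let $U$ be the set of padded stalled points $x$ satisfying the following conditions.

1. For every $t\in\mathcal T$, the block $B=B_t(x)$ has $f(B)>t/3$ and $e(B)\ge(2-\delta)f(B)$.
2. $K(x)\ge\kappa$.
3. $\mu(D_i(x)\cap A(x))\ge u/d$.
4. Some $r_x\in\mathcal T\cap[d^5u,d^6u]$ has $\mu(\mathrm{Ball}(x,r_x)\cap A(x))\le3600\,\ell r_x$.
5. For every $r\le d^8u$, $\ \mu(\mathrm{Ball}(x,r))\le100K'(x)\,\mu(\mathrm{Ball}(x,2r)\cap A(x))$.

We show that, imposed in order, each condition discards padded points of mass at most $M/100$.

*Condition 1.* Fix $t\in\mathcal T$, so $t\ge3s$. By (1) and Lemma 1(a), a set of $\mathcal P(s)$ meets at most one alive block of height at most $t/3$. By (6), these blocks have total mass at most $2s\,n^\star(s)$.

An alive block with $e(B)<(2-\delta)f(B)$ has $t<e(B)<2t$ and $f(B)\ge s$. Its mass is at most $2f(B)\le2|e(B)-2f(B)|/\delta$. Over all $t\in\mathcal T$, the loss is at most $2(8\ell+1)s\,n^\star(s)+2\mathcal I_i/\delta=O(\eta M)$.

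*Condition 2.* A set of $\mathcal P(s)$ containing a padded point lies in one cell $D$. Fewer than $\kappa$ top blocks have more than a $1/\kappa$ share of $\mu(D)$, and by (6) each gives the set mass at most $2s$. The loss is at most $2\kappa s\,n^\star(s)=O(\eta M)$.

*Condition 3.* Padding gives $B_u(x)\subseteq D_i(x)\cap A(x)$. A failure therefore implies $\mu(B_u(x))<u/d<3f(B_u(x))/d$. By (7), the loss is at most $9M/d$.

*Condition 4.* Let $Z$ be the set of failing points in a top block $A$, and put $\beta=\mu(A)/3600$. For each of the $\ell+1$ permitted radii $r$, choose a maximal $Z_r\subseteq Z$ with pairwise distances greater than $2r$. Its balls of radius $r$ are disjoint, so $|Z_r|\le\beta/(\ell r)$.

For $r<d^6u$, join each element of $Z_r$ to an element of $Z_{2r}$ within distance $4r$. On the disjoint union of the $Z_r$, this gives a forest of length at most $4\beta$ with at most $\beta/(d^6u)$ trees. Walk around each tree and cut the walk into pieces of length at most $d^6u$. By Lemma 1(a), this covers the vertices by at most $9\beta/(d^6u)$ sets of height at most $d^6u$.

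Add to each set the points of $Z$ within distance $2d^5u$ of it. The enlarged sets cover $Z$. By Lemma 1(b) and (6), each has mass at most $4d^6u$. Thus $\mu(Z)\le36\beta=\mu(A)/100$.

*Condition 5.* Fix a top block $A$ and a cell $E$ of grid $i+1$. On $A\cap E$, the value $K'=\mu(E)/\mu(A\cap E)$ is constant. Each failing point there has a violating ball $\mathrm{Ball}(x,r)\subseteq E$. Select disjoint balls greedily in order of decreasing radius. After their radii are doubled, the selected balls cover the failing points. These points thus have mass at most $\mu(E)/(100K')=\mu(A\cap E)/100$.

Finally, obtain $U'$ from $U$ by deleting the points of every block $B$ that is alive at some $t\in\mathcal T$ and has $\mu(B\cap U)<f(B)/100$. Applying (7) to the maximal such blocks bounds this loss by $3M/100$. Therefore $\mu(U')>M/4$, and
$$\mu(B_t(y)\cap U)\ge t/300\qquad\text{for all }y\in U',\ t\in\mathcal T. \tag{9}$$

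**Step 4: blocks of similar height overlap little.** Let $t\in\mathcal T$ with $t\ge d^4u$. For $y\in U$, the *phase* of $B_t(y)$ is $\lceil f(B_t(y))/(\delta t)\rceil$, which takes at most $1/\delta$ values. If $B\ne B'$ are two such blocks of the same phase, then (1) and Condition 1 give
$$f(B\cup B')\ge\min\{e(B),e(B')\}\ge f(B)+f(B')-2\delta t .$$

Let $Y$ be the set of targets of $B$ that share a cell with a target of $B'$, and suppose $Y\ne\varnothing$. Lemma 1(b) gives $f(B'\cup Y)\le f(B')+d^3u$. Lemma 1(a), applied to $B$ and $B'\cup Y$, then gives $f(Y)\le2\delta t+d^3u$. For large $d$, this and (6) imply
$$f(Y)\le3\delta t\qquad\text{and}\qquad\mu(Y)\le3\delta t. \tag{10}$$

**Step 5: the contradiction.** Choose a cell $D$ with $\mu(D\cap U')\ge\mu(D)/4>0$. Let $x\in D\cap U'$ minimize $K'$, and put $w=K'(x)$. Let $h\ge1$ be the least number with $\psi(h)\ge\psi(w)-10$. Every stalled point $z$ with $K'(z)\ge w$ has $K(z)\ge h$. The definition of $\psi$ gives
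$$h\ge2^{-10}w\ \text{ if }w\le d^{30},\qquad h\ge\min\{w,2^{d^2}\}^{3/4}\ \text{ if }w>d^{30}. \tag{11}$$

All points of $D\cap U'$ have $K\ge\max\{h,\kappa\}$. They therefore belong to at least $\max\{h,\kappa\}/4$ different top blocks. Choose one *representative* $y\in D\cap U'$ from each.

For a representative $y$ and $t\in\mathcal T$, padding gives $B_t(y)\subseteq D_{i+1}(y)$. Every $z\in B_t(y)\cap U$ thus has $K'(z)=K'(y)\ge w$, and hence
$$\mu(D_i(z))\ge h\,\mu(D_i(z)\cap A(y)). \tag{12}$$

*Case 1: $w\le d^{30}$.* Put $t=r_x/4$. There are at least $\kappa/4=\nu/\delta$ representatives, so we can choose $\nu$ of the blocks $B_t(y)$ with a common phase. From each, discard the targets that share a cell with another chosen block. By (9) and (10), each block retains points of $U$ of mass at least $t/300-3\nu\delta t=t/600$.

The retained points of different blocks occupy different cells. By (12), these cells have total mass at least $\nu ht/600$. Cells have diameter at most $d^3u$, so they all lie in $\mathrm{Ball}(x,2t)$. Conditions 5 and 4 give
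$$\nu ht/600\le100w\cdot3600\,\ell\cdot4t .$$
Together with (11), this forces $\nu<10^{12}\ell$, a contradiction.

*Case 2: $w>d^{30}$.* For each representative $y$, choose $t_y\in\mathcal T$ with $r_y/(8\delta)<t_y\le r_y/(4\delta)$. For large $d$, we have $d^4u\le t_y\le d^7u$. Since $t_y/300>3600\,\ell r_y$, inequality (9) and Condition 4 provide a point $z_y\in B_{t_y}(y)\cap U$ with $\rho(y,z_y)>r_y>3\delta t_y$.

There are at most $(8\ell+1)/\delta\le d$ combinations of time and phase. So at least $h/(4d)$ representatives agree on both $t_y$ and the phase of $B_{t_y}(y)$. Their points $z_y$ lie in distinct cells, since otherwise a set $Y$ in (10) would contain both $y$ and $z_y$.

These cells lie in $D_{i+1}(x)$, which consists of $d^{9d}$ cells. Hence $h\le4d^{9d+1}<2^{3d^2/4}$, and (11) gives $h\ge w^{3/4}$. The cells also lie in $\mathrm{Ball}(x,d^8u)$, and each has mass at least $hu/d$ by (12) and Condition 3. Condition 5, Lemma 1(b) and (6) now give
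$$\frac{w^{3/2}u}{4d^2}\le\mu(\mathrm{Ball}(x,d^8u))\le100w\,(2d^9u+s)\le300\,wd^9u .$$
Thus $w\le1200^2d^{22}$, which contradicts $w>d^{30}$ for large $d$. □

### Proof of Theorem 1

After adding zero coordinates, we may assume $d=2^\ell\ge d_0$. A block $A$ is alive after time $2f(A)$ for a period of length $\sigma(A)$. At all earlier times $t>0$, we have $1\le2f(A)/t$. So (2), Lemma 4 and (3) give
$$\mathrm{cost}(T_{\mathrm g})\le G+2\int_0^{1/R}W(Rs)\frac{ds}s\le G+2C\big(\ell^2\,\mathrm{OPT}+2G\ln R\big).$$
Here we used that a block $B$ contributes to $\mathcal I(s)$ only for $s\in[e(B)/R,e(B))$. Since $\ln R=O(\ell^2)$, Lemma 3 completes the proof. □

### Proof of Theorem 2

We first work with *configurations*, which are finite sets of real vectors with a common coordinate sum. The height of a subset is that sum minus the sum of its coordinatewise minima. Heights are invariant under translation, scale linearly, and add when vectors are concatenated.

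**The code.** Let $k=8^a=2^b$, where $b=3a$, and let $\mathbb F$ be the field with $k^7$ elements. Fix disjoint $I,J\subseteq\mathbb F$ with $|I|=2k^6$ and $|J|=k^2$. For $1\le n\le k$, let $V$ be the space of polynomials over $\mathbb F$ of degree at most $n$, and put
$$\zeta=k^{-3}(k^2-n)\le1/k,\qquad\alpha=1-\zeta .$$

Map $y\in V$ to a vector $\phi(y)$ indexed by $(I\cup J)\times\mathbb F$. It equals $-\alpha/|I|$ at $(i,y(i))$ for $i\in I$, equals $k^{-3}$ at $(j,y(j))$ for $j\in J$, and is zero elsewhere. Writing $Y(i)=\{y(i):y\in Y\}$, the height of $\phi(Y)$ is
$$g(Y)=\frac{\alpha}{|I|}\sum_{i\in I}\big(|Y(i)|-1\big)+k^{-3}\,\big|\{j\in J:|Y(j)|>1\}\big| .$$

A *direction* is a monic polynomial of degree $n$ with $n$ distinct roots in $J$. There are $\binom{k^2}{n}\ge k^n$ directions, and no two are proportional. We claim that
$$g(Y)\ge\alpha(|Y|-1)+\zeta\qquad\text{whenever }2\le|Y|\le2k, \tag{13}$$
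with equality if $Y$ lies on a line $y+\mathbb Fv$ for a direction $v$.

Distinct polynomials in $V$ agree at no more than $n$ points. Suppose first that all members of $Y$ agree at $n$ points of $J$, which is equivalent to $Y$ lying on such a line. A direction has no root in $I$, so $|Y(i)|=|Y|$ for all $i\in I$ and equality holds. Otherwise the second term of $g$ is at least $\zeta+k^{-3}$, while the first falls short of $\alpha(|Y|-1)$ by at most $\binom{2k}{2}n/|I|\le k^{-3}$. This proves (13).

**One stage.** Call a configuration *layered* if it has partitions $\mathcal B_0,\dots,\mathcal B_L$ and numbers $0=h_0<\dots<h_{L+1}$ such that:

- $\mathcal B_0$ consists of the singletons, and each set of $\mathcal B_{j+1}$ is the union of two sets of $\mathcal B_j$;
- each set of $\mathcal B_j$ has height $h_j$, and the union of any two has height at least $h_{j+1}$;
- the increments $c_j=h_{j+1}-h_j$ are nondecreasing.

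Let $Q$ be layered with $|\mathcal B_L|=k^n$, where $1\le n\le k$, and put $c=c_L$. Form $Q'=Q\times V$, representing $(x,y)$ by the vector $(x,c\,\phi(y))$. A subset with projections $X$ and $Y$ has height $f(X)+c\,g(Y)$.

Give the sets $B\in\mathcal B_L$ distinct directions $v_B$. Choose additive subgroups $H_1\subset\dots\subset H_b$ of $\mathbb F$ with $|H_i|=2^i$. For $j\le L$, level $j$ of $Q'$ consists of the sets $B\times\{y\}$ with $B\in\mathcal B_j$. For $1\le i\le b$, level $L+i$ consists of the sets $B\times(y+H_iv_B)$ with $B\in\mathcal B_L$. Keep $h_0,\dots,h_L$ and set
$$h_{L+i}=h_L+c\big(\alpha(2^i-1)+\zeta\big)\qquad(1\le i\le b+1).$$
This leaves $h_{L+1}$ unchanged. The new increments are $c_{L+i}=\alpha2^ic$ for $1\le i\le b$, so the increments remain nondecreasing. The sets have the required heights by the equality case of (13).

It remains to check the union of two sets on the same level. Let $B,B'$ be their first factors.

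- At a level $j\le L$, the case $B\ne B'$ follows from the property of $Q$. If $B=B'$, then (13) gives height at least $h_j+c\ge h_{j+1}$.
- At level $L+i$ with $B=B'$, the two cosets are disjoint, and (13) gives height at least $h_{L+i+1}$.
- At level $L+i$ with $B\ne B'$, the cosets lie on nonparallel lines and share at most one element. The height is at least $h_L+c+c(\alpha(2^{i+1}-2)+\zeta)\ge h_{L+i+1}$.

Thus $Q'$ is layered with $b$ more levels. Its last partition has $k^n|V|/k=k^{8n+6}$ sets.

**Iteration.** Let $Q_0$ consist of $k^7$ standard basis vectors, with $L=0$ and $h_1=1$. Put $n_0=7$ and $n_{i+1}=8n_i+6$. Since $n_i<8^{i+1}$, we can perform $a$ stages, obtaining $Q_1,\dots,Q_a$ with $|Q_i|=k^{n_i+i}$. Let $m=|Q_a|$. As $7k\le n_a<8k$, we have $m=2^{d^{\Theta(1)}}$.

The configuration $Q_a$ has $L=ab=3a^2$, and its increments satisfy
$$2^j\ge c_j\ge(1-1/k)^a2^j\ge2^{j-1}.$$
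The sets of $\mathcal B_1,\dots,\mathcal B_L$ therefore have total height
$$\sum_{j=1}^Lm2^{-j}h_j\ge\sum_{j=1}^Lm2^{-j}c_{j-1}\ge\tfrac34a^2m. \tag{14}$$

**A cheap hierarchy.** Merge each copy of $Q_0$ internally, then each copy of $Q_1$, and so on. Since $f(Q_0)=1$, the first step has total height at most $m$.

We have $g(V)\le k^7$, and the last increment of $Q_i$ is at most $k^i$. Induction gives $f(Q_{i+1})\le2k^{7+i}$. Joining the copies of $Q_i$ into copies of $Q_{i+1}$ takes fewer than $m/|Q_i|$ merges, of total height at most $2mk^{7-n_i}$. The whole hierarchy thus has total height at most $5m$.

**Removing ties.** Number the vectors $0,\dots,m-1$ so that the sets of every $\mathcal B_j$ are aligned intervals of length $2^j$. Let $\chi(x)\le m^2$ be the binary expansion of $x$ read in base three. Append the two coordinates $\pm\chi(x)/m^2$. This adds $\mathrm{diam}\,\chi(S)/m^2\le1$ to the height of each set $S$.

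Fix $j<L$. The images under $\chi$ of the sets of $\mathcal B_j$ are translates of each other. The offset is $3^j$ for siblings and at least $2\cdot3^j$ otherwise. So every sibling pair is now strictly cheaper than every union containing two nonsiblings. By induction, greedy passes through $\mathcal B_1,\dots,\mathcal B_L$ under every tie-breaking rule. Bound (14) remains valid, and the cheap hierarchy has total height at most $6m$.

**Normalization.** The whole configuration has height at most $k^{7+a}$, while $m\ge k^{62+a}$. Subtract its coordinatewise minimum and divide by $m$. The vectors become nonnegative, with a common sum of at most $k^{-55}$. Append one constant coordinate to make the sum equal to $1$.

The number of coordinates is at most $k^7+3ak^{13}+3\le k^{14}=2^{42a}\le d$, and we pad with zeros. The cheap hierarchy costs at most $1+6=7$, whereas greedy costs at least $\frac34a^2$ by (14). Finally, $d<k^{28}$ gives $f([m])\le k^{-55}\le1/(2d)$. □

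### Proof of Theorem 3

Suppose target $j$ lies in a tree whose first checkpoint after $0$ is $q(S)$. The later edges on its path have total length $f(S)$, so they contribute at most $f(S)$ to $F_j$. The first edge contributes
$$\tfrac12\big\|q(S)-(1-f(S))p^{(j)}\big\|_1\le\tfrac12\big(\|q(S)-p^{(j)}\|_1+f(S)\big)=f(S).$$
Hence $F_j\le2f(S)$.

Put $t=\tau_f/2$. As long as the next greedy merge has height at most $t$, it is feasible with $\alpha=1$, and every candidate with $\alpha<1$ has smaller mass. The planner therefore follows a run of greedy agglomeration through time $t$. Its plan then costs $\int_0^tn(v)\,dv+(1-t)n(t)$, and later merges can only lower the cost. By (2) and (3),
$$\mathrm{cost}(T_{\mathrm r})\le\mathrm{cost}(T_{\mathrm g})+2G/\tau_f .$$
Theorem 1 and Lemma 3 give the upper bound.

In the instance of Theorem 2, every height is at most $1/(2d)\le\tau_f/2$. The cheap hierarchy is therefore feasible, and the planner follows greedy agglomeration to the end. This gives the lower bound. □
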